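# Boosting and DNF formulae: a tight bound on the number of parities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boosting approximates every $s$-term DNF formula to error $\varepsilon$ by a majority of $O(s^2\log(1/\varepsilon))$ parities. We show that this size is optimal up to a constant factor, for every $s$ and every $\varepsilon$ below an absolute constant. The lower bound holds for read-once formulae, under the uniform distribution, and against votes with arbitrary real weights. The main difficulty is constant error, where a vote may put nearly all of its mass on the inputs it gets wrong. We overcome it by showing that $O(\sqrt T)$ parity queries suffice to flatten any real polynomial with $T$ monomials.

## 1 Boosting and Majorities of Parities

Jackson [8] showed that under every distribution, an $s$-term DNF formula has correlation at least $1/(2s+1)$ with some parity. Freund's boosting algorithm [6] therefore approximates the formula to error $\varepsilon$ by a majority of $O(s^2\log(1/\varepsilon))$ parities or negated parities. This is the hypothesis produced by Jackson's Harmonic Sieve. Klivans and Servedio [10] made the Sieve faster at the price of a second layer of majorities. Kale's smooth boosting algorithm [9] made it faster again, and restored a single majority of $O(s^2\log(1/\varepsilon))$ parities.

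We ask whether this size is an artifact of boosting. Could the parities and their weights be chosen more economically by some other method? We show that they cannot.

**Theorem 1.** *There are constants $c,\varepsilon_0>0$ with the following property. For every $s\ge1$ and $0<\varepsilon\le\varepsilon_0$, there is a read-once DNF formula $f$ with at most $s$ terms such that any real-weighted majority of parities that agrees with $f$ on a $1-\varepsilon$ fraction of inputs uses at least $c\,s^2\log(1/\varepsilon)$ distinct parities.*

Freund [6] proved that his number of rounds is optimal against a random weak learner. Blanc, Hayderi, Koch and Tan [2] proved that the quadratic size loss in the hard-core lemma is necessary for certain non-explicit functions. Neither result applies to a prescribed class of weak hypotheses such as parities. For DNF formulae and parities, the best earlier lower bound we know of is $\Omega(s)$. It follows from counting, or for exact representation from Bruck's spectral bound [4]. Stronger bounds are known for polynomials that approximate a formula in value, but as noted in [15], they do not carry over to the sign of the polynomial.

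Constant error is an obstacle for the following reason. A linear combination $P$ of $T$ parities can have nearly all of its $L_1$ mass on a set of measure $1/T$. Once $\varepsilon\gg1/T$, the sign of $P$ can approximate $f$ even though $P$ has no correlation with $f$. We construct a shallow parity decision tree on many of whose leaves this cannot happen. The same tree gives an $\Omega(n^2)$ lower bound for approximating the inner product function to small constant error.

The construction builds on work about *Boolean-valued* sparse polynomials. Shpilka, Tal and Volk [13] and Tsang, Wong, Xie and Zhang [14] use parity queries to reduce the Fourier $\ell_1$ norm. Mande and Sanyal [12] merge monomials by querying a random sample of them. Those arguments rely on the identity $P^2=1$, whereas our polynomials take arbitrary real values.

We use the following notation. Logarithms are to base 2. A *polynomial* is a function $P=\sum_\alpha\hat P(\alpha)\chi_\alpha$ on $\mathbb F_2^n$, where $\chi_\alpha(x)=(-1)^{\alpha\cdot x}$. Its *frequencies* are the $\alpha$ with $\hat P(\alpha)\ne0$, and its *sparsity* is their number. Restriction to an affine subspace does not increase sparsity. Norms and expectations refer to the uniform distribution on the domain in question.

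For a $\pm1$-valued function $f$, we say that $P$ *errs* at $x$ if $f(x)P(x)\le0$. Perturbing one coefficient slightly creates no new errors, so we may assume that $P$ never vanishes. The *flatness* of $P$ is
$$Z=\big(\|P\|_2/\|P\|_{5/2}\big)^{10}\in(0,1].$$
For the indicator of a set, this expression is the measure of the set. By Hölder's inequality, for any function $\psi$ and event $E$,
$$\|P\|_1\ge Z^{1/2}\|P\|_2,\qquad \mathbb E\big[|\psi P|\mathbf 1_E\big]\le\|\psi\|_2\|P\|_2\,(\Pr[E]/Z)^{1/10}.\tag{1}$$

## 2 A Flattening Algorithm

A parity decision tree partitions $\mathbb F_2^n$ into affine subspaces, which we call its leaves. A random leaf is the one containing a uniformly random input.

**Theorem 2.** *There is a constant $c_1>0$ with the following property. Let $P$ be a nowhere vanishing polynomial of sparsity at most $T$, and let $D>0$. There is a parity decision tree of depth at most $D$ such that the expected flatness of $P$ on a random leaf is at least $c_1\min(1,D^2/T)$.*

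We first show that if $P$ is far from flat, then a few queries merge many of its monomials. Write $a_\alpha=|\hat P(\alpha)|$, and order the frequencies by decreasing $a_\alpha$, breaking ties arbitrarily. A subspace $\Gamma$ *absorbs* a frequency $\alpha$ if $\alpha+\beta\in\Gamma$ for some earlier frequency $\beta$. Define
$$\operatorname{loss}(\Gamma)=\sum_{\alpha\text{ absorbed by }\Gamma}a_\alpha,\qquad \rho=\max_{\Gamma\ne0}\frac{\operatorname{loss}(\Gamma)}{\dim\Gamma},\qquad H=\frac{\|P\|_2}{\sqrt Z}.$$

**Lemma 3.** *There is a constant $C_0\ge1$ such that $H\le C_0\max(\|P\|_2,\rho)$ for every $P$.*

PROOF: Normalize $\|P\|_2=1$, so that $H=(\mathbb E|P|^{5/2})^2$, and put $R=\max(1,\rho)$. We claim that for every real $k\ge R$ there is a decomposition
$$P=P'+P'',\qquad \mathbb E P'^4\le27k^2,\qquad \mathbb EP''^2\le62\rho/k.\tag{2}$$
For $y\ge R$, the choice $k=R^{1/3}y^{2/3}$ then gives $\Pr[|P|>2y]\le89R^{2/3}y^{-8/3}$. Summing over $y=R,2R,4R,\dots$, the inputs with $|P|>2R$ contribute $O(R^{1/2})$ to $\mathbb E|P|^{5/2}$. The other inputs contribute at most $(2R)^{1/2}$. So it suffices to prove (2).

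*The decomposition.* Scan the frequencies in order, keeping some and discarding the rest. A *triple for $\alpha$* consists of three kept frequencies $\beta_1,\beta_2,\beta_3$ that appear in this order before $\alpha$ and sum to $\alpha$. Its *value* is $a_{\beta_1}a_{\beta_2}a_{\beta_3}$. Keep $\alpha$ if its triples have total value at most $k^2a_\alpha$. Let $P'$ be the kept part of $P$, and let $Q=\sum_{\alpha\text{ kept}}a_\alpha\chi_\alpha$.

Four frequencies with sum zero either form two equal pairs or are all distinct. Hence
$$\mathbb EP'^4\le\mathbb EQ^4\le3+24\sum_\alpha a_\alpha\cdot k^2a_\alpha\le27k^2.$$
It remains to bound $\sum a_\alpha^2$ over the discarded frequencies.

*Crowded triples.* For $\xi\ne0$, let $F(\xi)$ be the sum of $a_\beta a_{\beta'}$ over unordered kept pairs with $\beta+\beta'=\xi$. The coefficient of $Q^2$ at $\xi$ is $2F(\xi)$, so $\sum_\xi F(\xi)^2\le7k^2$. The definition of $\rho$, applied to $\Gamma=\{0,\xi\}$, also gives
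$$\sum\{a_\alpha:\ \alpha+\xi\text{ is a frequency earlier than }\alpha\}\le\rho.\tag{3}$$
Call a triple for $\alpha$ *crowded* if $F(\alpha+\beta_2)>ka_{\beta_2}$. Grouping by $\xi=\alpha+\beta_2=\beta_1+\beta_3$ and using (3), we get
$$\sum_\alpha a_\alpha\cdot(\text{value of the crowded triples for }\alpha)\le\sum_\xi\rho\cdot\frac{F(\xi)}k\cdot F(\xi)\le7k\rho.$$
Thus the $\alpha$ whose crowded triples have value above $k^2a_\alpha/2$ satisfy $\sum a_\alpha^2\le14\rho/k$.

Let $B$ be the set of the remaining discarded frequencies. For $\alpha\in B$, the uncrowded triples have value at least $k^2a_\alpha/2$. Give each such triple $\tau$ a number $z_\tau\ge0$, no larger than its value, so that $\sum_\tau z_\tau=k^2a_\alpha/2$.

*Sampling.* Let $t$ be an integer power of 2. Sample each frequency $\beta$ with $a_\beta\ge t$ independently with probability $p_\beta=a_\beta/k\le1$. Let $\Gamma_t$ be the span of the sample.

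Fix $\alpha\in B$, and consider its uncrowded triples with $t\le a_{\beta_2}<2t$. If $\beta_1$ and $\beta_2$ are both sampled, then $\alpha+\beta_3\in\Gamma_t$, so $\alpha$ is absorbed. Put
$$y_\tau=\frac{z_\tau}{2tk^2},\qquad W=\sum_\tau\frac{y_\tau}{p_{\beta_1}p_{\beta_2}}\mathbf 1[\beta_1,\beta_2\text{ sampled}],\qquad\mu_{\alpha,t}=\mathbb EW=\sum_\tau y_\tau.$$
Then $y_\tau\le a_{\beta_1}a_{\beta_3}/k^2\le p_{\beta_1}p_{\beta_2}$. If there is any such triple, then $a_\alpha<2t$, so $\mu=\mu_{\alpha,t}\le1/2$.

For a frequency $v$, let $\sigma_v$ be the sum of $y_\tau$ over these triples with $v\in\{\beta_1,\beta_2\}$. The triples with $\beta_1=v$ contribute at most $a_v\rho/k^2\le p_v$, by (3) with $\xi=\alpha+v$. Those with $\beta_2=v$, if there are any, contribute at most $F(\alpha+v)/k^2\le p_v$, because they are uncrowded. So $\sigma_v\le2p_v$, while $\sum_v\sigma_v=2\mu$. Distinct triples for $\alpha$ have distinct pairs $\{\beta_1,\beta_2\}$. Therefore
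$$\mathbb EW^2\le\mu^2+\sum_v\frac{\sigma_v^2}{p_v}+\sum_\tau\frac{y_\tau^2}{p_{\beta_1}p_{\beta_2}}\le\frac\mu2+4\mu+\mu\le6\mu.$$
By Cauchy–Schwarz, $\Gamma_t$ absorbs $\alpha$ with probability at least $\mu_{\alpha,t}/6$. Hence
$$\frac16\sum_{\alpha\in B}a_\alpha\mu_{\alpha,t}\le\mathbb E\operatorname{loss}(\Gamma_t)\le\rho\,\mathbb E\dim\Gamma_t\le\frac\rho k\sum_{\beta:\,a_\beta\ge t}a_\beta.$$
Multiply by $t$ and sum over $t$. Since $\sum_tt\mu_{\alpha,t}=a_\alpha/4$ and $\sum_{t\le a_\beta}t\le2a_\beta$, we obtain $\sum_{\alpha\in B}a_\alpha^2\le48\rho/k$. This proves (2). □

PROOF OF THEOREM 2: We query in batches. At a node $v$ reached between batches, let $T_v$, $A_v$ and $Z_v$ be the sparsity, Fourier $\ell_1$ norm and flatness of the restriction of $P$. Let $N_v$ and $Y_v$ be the means of $P^2$ and $|P|^{5/2}$ on $v$, and let $H_v=\sqrt{N_v/Z_v}$. Then $N_v$ and $Y_v$ are martingales along a random path, and $Z_v=N_v^5/Y_v^4$. We will use Hölder's inequality in the form
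$$\mathbb E[N^5/Y^4]\ge(\mathbb EN)^5/(\mathbb EY)^4\qquad(N\ge0,\ Y>0).\tag{4}$$

*The algorithm.* Put $z=C_0^{-2}\min(1,D^2/(4T))$. Stop at $v$ if $Z_v\ge z$ or if at least $D/2$ queries have been made. Otherwise $H_v>C_0\sqrt{N_v}$, so Lemma 3 gives a subspace $\Gamma$ of dimension $j\ge1$ with $\operatorname{loss}(\Gamma)\ge jH_v/C_0$. Query a basis of $\Gamma$.

Since $\operatorname{loss}(\Gamma)\le A_v\le\sqrt{TN_v}$, we have $j\le C_0\sqrt{TZ_v}\le D/2$. So the depth is at most $D$.

The batch merges the coefficients in each coset of $\Gamma$ into one. If their absolute values form the vector $a$, then the merged coefficient has mean square $\|a\|_{\ell_2}^2$. Its expected absolute value is therefore at most $\|a\|_{\ell_2}\le(\|a\|_{\ell_1}+\|a\|_{\ell_\infty})/2$. Thus the batch lowers the expected Fourier $\ell_1$ norm by at least $\operatorname{loss}(\Gamma)/2\ge jH_v/(2C_0)$.

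*The cost of an epoch.* Divide each path into epochs. An epoch that starts at $v$ ends at the first later node $u$ that is a leaf or has $H_u\le H_v/2$. If $u$ is not a leaf, the next epoch starts there.

Condition on $v$, and let $J$ be the number of queries in the epoch. Summing over its batches gives $\mathbb E[A_v-A_u]\ge\mathbb E[J]\,H_v/(4C_0)$. At most $2(T_v-T_u)$ of the monomials at $v$ have merged with another by the time we reach $u$. By Cauchy–Schwarz, $A_v-A_u\le\sqrt{2(T_v-T_u)N_v}$. Hence
$$\mathbb EJ\le4C_0\,\mathbb E\sqrt{2(T_v-T_u)Z_v}.$$
Let $\Sigma$ be the expected sum of $Z_v$ over all starts of epochs on a random path. The differences $T_v-T_u$ along a path add up to at most $T$, so Cauchy–Schwarz gives
$$\mathbb E[\text{depth}]\le4C_0\sqrt{2T\Sigma}.\tag{5}$$

*The gain of an epoch.* Condition on $v$ again, and put $x=\mathbb E[N_u\mathbf 1_{u\text{ a leaf}}]/N_v$. By (4), we have $\mathbb E[Z_u\mathbf 1_{u\text{ a leaf}}]\ge x^5Z_v$. If $u$ is not a leaf, then $Z_u=N_u/H_u^2\ge4N_u/H_v^2$. Therefore
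$$64\,\mathbb E[Z_u\mathbf 1_{u\text{ a leaf}}]+\mathbb E[Z_u\mathbf 1_{u\text{ not a leaf}}]\ge\big(64x^5+4(1-x)\big)Z_v\ge2Z_v.$$
Let $\bar Z$ be the expected flatness of a leaf. Summing over epochs gives $64\bar Z+\Sigma\ge2\Sigma$, so $\Sigma\le64\bar Z$.

If a random leaf has flatness at least $z$ with probability at least $1/2$, then $\bar Z\ge z/2$. Otherwise the expected depth is at least $D/4$, and (5) gives $\bar Z=\Omega(D^2/T)$. □

As a first application, let $f$ be the inner product function on $n$ bits, and let $P$ have sparsity $T\le2^{n/5}$. Take $D=n/4$. On each leaf, all Fourier coefficients of $f$ are at most $2^{-n/4}$ in absolute value. On a leaf with error rate $e$, this gives
$$Z^{1/2}\le\|P\|_1/\|P\|_2\le\sqrt T\,2^{-n/4}+2\sqrt e.$$
Squaring and averaging shows that, for large $n$, the polynomial $P$ errs on an $\Omega(\min(1,n^2/T))$ fraction of inputs.

## 3 The Lower Bound for DNF Formulae

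Split the input into $s$ blocks $x_1,\dots,x_s$ of $w$ bits each. The tribes function $f_{s,w}$ equals $-1$ (true) if some block is zero, and $+1$ otherwise. It is a read-once DNF formula with $s$ terms. The *weight* of a frequency is the number of blocks on which it is nonzero.

The following theorem covers constant and moderately small error. Theorem 1 is deduced at the end of the section.

**Theorem 4.** *There is a constant $L_0$ with the following property. Let $L_0\le L\le s^{1/5}$ and $w=\lceil\log s+L/20\rceil$. Any polynomial that errs on at most a $2^{-L}$ fraction of the inputs of $f_{s,w}$ has sparsity greater than $10^{-6}s^2L$.*

PROOF: Suppose that such a polynomial $P$ has sparsity at most $T=10^{-6}s^2L$. We find a leaf on which $P$ is fairly flat, and then test $P$ against four nonnegative functions. Throughout, $L_0$ is taken sufficiently large.

*Choosing a leaf.* Apply Theorem 2 with $D=s/(2L)$. The expected flatness is at least $c_1/L^3$. We refine the tree by a block version of the clean-up procedure of Girish, Tal and Wu [7].

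At a leaf, let $\Gamma$ be the span of the queries, and declare all blocks *open*. While some member of $\Gamma$ is nonzero on between 1 and $L$ open blocks, close those blocks. Each step lowers the dimension of the projection of $\Gamma$ onto the open blocks. So at most $DL=s/2$ blocks are closed. Query all their bits. By (4), the expected flatness does not decrease.

A closed block is zero with probability at most $s2^{-w}\le2^{-L/20}$. The error rate on a leaf exceeds $2^{-L/2}$ with probability at most $2^{-L/2}$. Since flatness is at most 1, some leaf $X$ avoids both events and has flatness at least $L^{-4}$.

Regard $X$ as an affine space in the open blocks. No nonzero frequency of weight at most $L$ gives a constant parity on $X$. In particular, each open block is uniform on $X$. Restrict $P$ to $X$ and normalize $\|P\|_2=1$. By (1),
$$\|P\|_1\ge L^{-2}.\tag{6}$$
Write each monomial of the restriction using a representative frequency of least weight. Then for any polynomial $\psi$ in the open blocks whose frequencies have weight at most $L/2$,
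$$\mathbb E_X[\psi P]=\sum_\alpha\hat\psi(\alpha)\hat P(\alpha),\qquad\mathbb E_X\psi^2=\sum_\alpha\hat\psi(\alpha)^2.\tag{7}$$
We may thus compute the coefficients and the $L_2$ norm of such a $\psi$ with the blocks independent.

*The test functions.* Let $S_j$ be the set of nonzero frequencies of $P$ that lie inside block $j$, and put $u_j=-\sum_{\alpha\in S_j}\hat P(\alpha)$. At least $s/4$ open blocks have $|S_j|\le4T/s$. Let $r=\lfloor L/400\rfloor$, and let $m\in[s/10,s/8]$ be a multiple of $r$. Choose disjoint sets $I_0,I_1$ of $m$ such blocks each, so that the averages $\bar u_0,\bar u_1$ of $u_j$ over them satisfy $\bar u_0\le\bar u_1$.

On $I_0$, define
$$\omega=\frac{2^w}m\sum_{j\in I_0}\mathbf 1[x_j=0].$$
This function is nonnegative, has mean 1, and vanishes unless $f_{s,w}=-1$. Its other coefficients equal $1/m$, one at each weight-one frequency in $I_0$. Hence $\|\omega\|_2\le5\cdot2^{L/40}$.

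For $j\in I_1$, put $h_j=\frac1m\sum_{\alpha\in S_j}\chi_\alpha$. Split $I_1$ into $r$ equal groups. For each group $g$ and each $j$, the choice of $T$ gives
$$\sum_{j\in g}\mathbb Eh_j^2\le\frac{4T}{srm}\le\frac15,\qquad\frac1m+2\,\mathbb Eh_j^2\le\frac Ls.$$
Let $e_j=h_j\mathbf 1[|h_j|>1]$, and let $b_j$ be $h_j-e_j$ minus its mean. Then $|b_j|\le2$, and each of $\mathbb Eb_j^2$, $\mathbb E|e_j|$ and $\mathbb Ee_j^2$ is at most $\mathbb Eh_j^2$. Define
$$V_g=\frac12\Big(\sum_{j\in g}b_j\Big)^2+\sum_{j\in g}|e_j|,\qquad\varphi_g^\pm=1+V_g-\mathbb EV_g\pm\sum_{j\in g}h_j,\qquad\varphi^\pm=\prod_g\varphi_g^\pm.$$
These functions have three properties.

First, $|\sum_{j\in g}h_j|\le V_g+\frac12+\frac15$ and $\mathbb EV_g\le\frac3{10}$. So $\varphi_g^\pm$ is nonnegative, and it has mean 1.

Second, $\mathbb E(\sum_{j\in g}b_j)^4\le\frac3{25}+\frac45<1$. So $\|\varphi_g^\pm-1\|_2\le\frac12+\frac2{\sqrt5}$, which gives $\|\varphi_g^\pm\|_2\le2$ and $\|\varphi^\pm\|_2\le2^{L/400}$.

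Third, the frequencies of $\varphi_g^\pm$ have weight at most 2, and a coefficient of weight $i$ is at most $(L/s)^i$ in absolute value. Indeed, the coefficients of $b_j^2$ and $|e_j|$ are at most $\mathbb Eh_j^2$, and those of $b_j$ are at most $1/m+\mathbb Eh_j^2$. The bound $(L/s)^i$ passes to the products $\varphi^+$ and $\omega\varphi^-$, whose factors use disjoint blocks. Their frequencies have weight at most $2r+1\le L/2$, so (7) applies.

*The contradiction.* On $X$, the event $P<0$ has probability at most $2^{-L/20}+2^{-L/2}$. The event that both $\omega>0$ and $P>0$ has probability at most $2^{-L/2}$. Put $\delta=5L\,2^{-L/400}$. The second inequality of (1) gives
$$\|P\|_1\le\hat P(0)+2\delta,\quad\mathbb E_X[\varphi^+P]\ge-\delta,\quad\mathbb E_X[\omega P]\le\delta,\quad\mathbb E_X[\omega\varphi^-P]\le\delta.$$

Now evaluate these expectations by (7). Frequencies of weight at least 2 contribute at most $\eta=\sqrt T(L/s)^2\le L^{-5/2}$ in absolute value. Let $U$ be the contribution of the weight-one coefficients of $\sum_gV_g$. Then
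$$\begin{aligned}\mathbb E_X[\omega P]&=\hat P(0)-\bar u_0,\\ \mathbb E_X[\varphi^+P]&\le\hat P(0)+U-\bar u_1+\eta,\\ \mathbb E_X[\omega\varphi^-P]&\ge\hat P(0)+U+\bar u_1-\bar u_0-\eta.\end{aligned}$$
The last two lines give $\bar u_0\le2\bar u_1-\bar u_0\le2\delta+2\eta$. The first then gives $\hat P(0)\le3\delta+2\eta$. So $\|P\|_1\le5\delta+2\eta<L^{-2}$, which contradicts (6). □

For smaller errors no decision tree is needed, but the frequencies of higher weight require more care. The following theorem is proved in Appendix A.

**Theorem 5.** *There are constants $c_2,s_0>0$ with the following property. Let $s\ge s_0$ and $w\ge s^{1/6}$. Any polynomial that errs on at most a $2^{-2w}$ fraction of the inputs of $f_{s,w}$ has sparsity greater than $c_2s^2w$.*

PROOF OF THEOREM 1: Let $\varepsilon_0=2^{-L_0}$ and $L=\log(1/\varepsilon)$. If $L\le s^{1/5}$, use Theorem 4. If $L>s^{1/5}$ and $s$ is sufficiently large, use Theorem 5 with $w=\lfloor L/2\rfloor$.

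For bounded $s$, take a single term on $w=\lceil L\rceil-1$ variables. Then $P$ may make no errors at all. The term is not invariant under any nonzero translation, so the frequencies of $P$ must span $\mathbb F_2^w$. Hence the sparsity is at least $L-1$. □

The constant $\varepsilon_0$ given by this proof is very small. We do not determine the correct size for errors close to $1/2$.

## References

[1] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 18, 2009.

[2] G. Blanc, A. Hayderi, C. Koch and L.-Y. Tan. The sample complexity of smooth boosting and the tightness of the hardcore theorem. In *FOCS*, 2024.

[3] P. Borwein, T. Erdélyi and G. Kós. Littlewood-type problems on $[0,1]$. *Proceedings of the London Mathematical Society*, 79, 1999.

[4] J. Bruck. Harmonic analysis of polynomial threshold functions. *SIAM Journal on Discrete Mathematics*, 3, 1990.

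[5] S. W. Drury. The Fatou–Zygmund property for Sidon sets. *Bulletin of the American Mathematical Society*, 80, 1974.

[6] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121, 1995.

[7] U. Girish, A. Tal and K. Wu. Fourier growth of parity decision trees. In *CCC*, 2021.

[8] J. Jackson. An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. *Journal of Computer and System Sciences*, 55, 1997.

[9] S. Kale. Boosting and hard-core set constructions: a simplified approach. ECCC Report TR07-131, 2007.

[10] A. Klivans and R. Servedio. Boosting and hard-core set construction. *Machine Learning*, 51, 2003.

[11] M. Krause and P. Pudlák. On the computational power of depth-2 circuits with threshold and modulo gates. *Theoretical Computer Science*, 174, 1997.

[12] N. Mande and S. Sanyal. On parity decision trees for Fourier-sparse Boolean functions. In *FSTTCS*, 2020.

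[13] A. Shpilka, A. Tal and B. L. Volk. On the structure of Boolean functions with small spectral norm. In *ITCS*, 2014.

[14] H. Y. Tsang, C. H. Wong, N. Xie and S. Zhang. Fourier sparsity, spectral norm, and the log-rank conjecture. In *FOCS*, 2013.

[15] Efficient agnostic learning of DNFs with queries. arXiv:2612.45248.

## A The Lower Bound for Very Small Error

We prove Theorem 5 by imitating a zero block with distributions that stay close to uniform. A *density* is a nonnegative function of mean 1. The following lemma is proved in Section A.1.

**Lemma 6.** *Let $S$ be a set of at most $k$ nonzero frequencies on a finite vector space over $\mathbb F_2$. Let $0<t\le1/5$ and $\kappa=\min(1,1/(50kt^{3/2}))$. There are densities $\nu^+,\nu^-$ such that $\hat\nu^+-\hat\nu^-=t$ on $S$, and each satisfies*
$$\mathbb E\nu^{1+\kappa}\le1+750\kappa kt^2.\tag{8}$$

We also need a standard estimate, of the kind used in [3]. Let $g$ be a univariate polynomial with $|g|\le1$ on the complex unit disc. For $0<a\le1/4$ and any integer $d\ge1$,
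$$|g(0)|\le6^d\max_{[a,2a]}|g|+(12a)^d.\tag{9}$$
Indeed, the coefficients of $g$ are at most 1 in absolute value, so truncating to degree $d$ changes $g$ by at most $(2a)^d$ on $[a,2a]$. Chebyshev's extremal inequality bounds the truncation at 0 by $(3+\sqrt8)^d$ times its maximum on $[a,2a]$.

PROOF OF THEOREM 5: Suppose that $P$ has sparsity at most $T=c_2s^2w$. We take $c_2$ small and then $s_0$ large.

*Restricting the blocks.* Put $K=s^3$. Suppose some subspace of dimension $j$ contains more than $Kj$ nonzero frequencies of $P$. Restrict each block to the common kernel of that block's components of the members of the subspace. This costs codimension at most $j$ per block, and removes more than $Kj$ nonzero frequencies. Repeat while possible.

We end with a product $X$ of linear subspaces, of total codimension at most $sT/K=c_2w$. From now on we work on $X$. Let $B_0$ be the event that $P\le0$. For $1\le i\le s$, let $B_i$ be the event that $P\ge0$ after block $i$ is set to zero. Then
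$$\Pr[B_0]\le(s2^{-w}+2^{-2w})2^{c_2w},\qquad\Pr[B_i]\le2^{-w+c_2w}.$$
All these probabilities are at most $2^{-w/2}$. Normalize $\sum_\alpha|\hat P(\alpha)|=1$, so that $|P|\le1$.

*The mean of $P$.* We use a Riesz product, as in the theory of Sidon sets [5]. Choose a maximal linearly independent set $\mathcal R$ of frequencies greedily, by decreasing $|\hat P|$. Its $(j+1)$-st member is among the first $Kj+1$ nonzero frequencies. Hence $\sum_{\alpha\in\mathcal R}|\hat P(\alpha)|\ge(1-|\hat P(0)|)/K$.

Put $\lambda=1/(4K)$ and $\psi=\prod_{\alpha\in\mathcal R}(1-\lambda\operatorname{sign}(\hat P(\alpha))\chi_\alpha)$. This is a density with $\mathbb E\psi^2\le e^{T\lambda^2}\le2^{w/4}$. By Cauchy–Schwarz on $B_0$,
$$-2^{-w/8}\le\mathbb E[\psi P]\le\hat P(0)-\lambda(1-|\hat P(0)|)/K+\lambda^2.$$
Since $\hat P(0)\ge-2^{-w/2}$, either $\hat P(0)\ge1/2$ or $\hat P(0)\ge1/(16K^2)-2^{-w/8}$. In both cases $\hat P(0)\ge s^{-7}$.

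*Selecting blocks.* In the spirit of Krause and Pudlák [11], select each block with probability $1/2$. The frequencies lying inside the selection have expected total weight at most $T/2$. So some selection has at least $s/2$ blocks and total weight at most $2T$. Delete the blocks that meet more than $k=8T/s$ of these frequencies. This leaves a set $I$ of at least $s/4$ blocks.

For $i\in I$, let $S_i$ consist of the nonzero $i$-th components of the frequencies lying inside $I$. Then $|S_i|\le k$. Apply Lemma 6 to $S_i$ with $t=20000/s$ to obtain $\nu_i^\pm$.

Call a product density *admissible* if it is uniform outside $I$, and its factor at each $i\in I$ is a convex combination of $1,\nu_i^+,\nu_i^-$. For small $c_2$, every admissible $\mu$ has $\mathbb E\mu^{1+\kappa}\le\exp(750\kappa skt^2)\le2^{\kappa w/4}$, and also $\kappa w\ge\min(w,\sqrt s)$. By Hölder's inequality, $\mu$ gives each of $B_0,\dots,B_s$ probability at most $2^{-\kappa w/8}\le\delta$, where $\delta=s^{-27}$.

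*Inserting zero blocks.* Let $b_i=1-\theta+\theta\nu_i^-$. Draw the blocks independently, with those outside $I$ uniform. Each $i\in I$ is forced to zero with probability $\tau$, and is otherwise drawn from $b_i$. The resulting mean of $P$ is a polynomial $G(\theta,\tau)$.

The Fourier expansion shows that $|G(\theta,0)|\le1$ for complex $|\theta|\le1$. Also $G(0,0)\ge s^{-7}$. Apply (9) with $a=1/24$ and $d=\lceil\log(2s^7)\rceil$. This gives $\theta\in[1/24,1/12]$ with $|G(\theta,0)|\ge s^{-26}$. Admissibility gives $G(\theta,0)\ge-\delta$, so in fact $G(\theta,0)\ge s^{-26}$. Fix this $\theta$.

For $0\le\tau\le t/48$, the function
$$\mu_i=(1-\tau)b_i+\tau+(\tau/t)(\nu_i^+-\nu_i^-)$$
is a convex combination of $1,\nu_i^+,\nu_i^-$. On $S_i\cup\{0\}$, it has the same Fourier coefficients as the law of block $i$. So substituting $\mu_i$ for that law, in any set of blocks, preserves the mean of $P$.

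Substituting everywhere gives $G(\theta,\tau)\ge-\delta$. For an upper bound, condition on the first block $i$ that is forced to zero, and substitute in the later blocks. The conditional mean is at most $\delta$, by the bound on $B_i$. Thus
$$|G(\theta,\tau)|\le e^{-\tau s/4}G(\theta,0)+\delta\qquad(0\le\tau\le t/48).$$

Finally, for complex $|\tau|\le1/2$ and $\alpha\ne0$, we have $|(1-\tau)\hat b_i(\alpha)+\tau|\le1$. So $|G(\theta,\tau)|\le1$ there. Apply (9) to $g(y)=G(\theta,y/2)$ with $a=t/48$ and $d=27$:
$$G(\theta,0)\le6^{27}\big(e^{-52}G(\theta,0)+\delta\big)+(t/4)^{27}.$$
Since $6^{27}e^{-52}<1/2$, this gives $G(\theta,0)=O(s^{-27})$, a contradiction. □

### A.1 Constructing the Densities

PROOF OF LEMMA 6: Suppose first that $kt^2\le1$. Let $h=t\sum_{\alpha\in S}\chi_\alpha$ and $\nu^\pm=\max(\pm h,0)+1-\mathbb E|h|/2$. These are densities with difference $h$ and variance at most $kt^2$. Jensen's inequality gives $\mathbb E\nu^{1+\kappa}\le(\mathbb E\nu^2)^\kappa$ for any density, and (8) follows.

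Now let $kt^2>1$. The densities satisfying (8) form a compact convex set containing the constant 1. By the separation theorem, it suffices to prove the following. For each polynomial $q$ with frequencies in $S$ and $\|q\|_\infty=1$, some density $\nu$ satisfying (8) has $|\mathbb E[\nu q]|\ge t$.

We take powers, as in Alon's rank bound [1]. Let $r=\lceil24kt^2\rceil\le25kt^2\le k$. The polynomial $q^r$ has sparsity at most $(2ek/r)^r$. By Cauchy–Schwarz, $1=\|q^r\|_\infty^2\le(2ek/r)^r\,\mathbb Eq^{2r}$, so $\|q\|_{2r}\ge2t$. After replacing $q$ by $-q$ if necessary, $g=\max(q,0)$ satisfies $\|g\|_{2r}\ge t$.

Let $j\ge0$ be least such that $p=2^{j+1}r$ satisfies $\|g\|_{2p}\le4\|g\|_p$. Such a $j$ exists because $g\le1$. We have $4^jt\le\|g\|_p\le1$, so $2^j\le t^{-1/2}$ and $\kappa p\le1$.

The density $\pi=g^p/\mathbb Eg^p$ has $\mathbb E[\pi q]\ge\|g\|_p\ge4^jt$ and $\mathbb E\pi^2\le16^p$. Hence $\mathbb E\pi^{1+\kappa}\le16^{\kappa p}\le1+15\kappa p$. Take $\nu=1-4^{-j}+4^{-j}\pi$. Then $\mathbb E[\nu q]\ge t$, and by convexity
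$$\mathbb E\nu^{1+\kappa}\le1+15\kappa p\,4^{-j}\le1+750\kappa kt^2.\qquad\square$$
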